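\documentclass[12pt,fleqn]{article}
\usepackage{a4wide,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eqn}[1]{Eq.~(\ref{#1})}
\newcommand{\Kube}{{\bf K}}
\newcommand{\Real}{{\bf R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\one}{{\bf 1}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\half}{{\textstyle\frac12}}
\newcommand{\al}{\alpha}
\newcommand{\ga}{\gamma}
\newcommand{\Ga}{\Gamma}
\newcommand{\de}{\delta}
\newcommand{\De}{\Delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\si}{\sigma}
\newcommand{\Proof}{\noindent{\em Proof.} }
\newcommand{\QED}{\hfill$\Box$\medskip}
\begin{document}

\title{{\bf The scaling limits of quadratic discrepancies}}
\author{Claude}
\date{Autonomous unpublished manuscript}
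\maketitle

\begin{abstract}
For a fixed problem class, the quadratic discrepancy of $N$ random points is
described by a free field theory as $N\to\infty$. We let the problem class and
the dimension vary arbitrarily with $N$, and determine all limit laws that can
then occur. The answer is a L\'evy--Khintchine representation of second order.
It holds for all $U$-statistics of degree two in independent, identically
distributed points, without moment conditions. When the variance is finite, we
give necessary and sufficient conditions for the standardized statistic to be
asymptotically standard normal. For the $L_2^*$-discrepancy in dimension
$s\to\infty$, the limit is stable and non-Gaussian if $N^{1/s}$ tends to a
number strictly between $1$ and $3e^{-2/3}$, and normal if it tends to a larger
one. The free theory gives the correct distribution function asymptotically
if and only if $N/2^s\to\infty$.
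\end{abstract}

\section{Introduction}
A point set that is proposed for numerical integration has to be judged against
its cheapest competitor, a set of independent uniform points. A common figure
of merit is a {\em quadratic discrepancy} $D_N$, which measures the mean squared
integration error over a {\em problem class} of integrands \cite{nied,woz}. A
computed value of $D_N$ only acquires a meaning once the law of $D_N$ under
random points is known. Van Hameren and Kleiss \cite{hk} wrote the generating
function of this law as a path integral and expanded it in $1/N$ around a free
field theory. The free theory is the limit $N\to\infty$ with the problem class
held fixed, and it gives a weighted sum of squared Gaussian variables.

In applications, however, the dimension or the number of bins is large as well.
Gaussian limits were found in \cite{hkh} by sending $N$ to infinity first. As
is stressed in Chapter 5 of \cite{thesis}, this does not tell how $N$ has to
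grow with the other parameters. For the Lego discrepancy, simultaneous limits
were studied perturbatively in \cite{scal}. The general question is which laws
can replace the free theory when the problem class changes with $N$.

For sums of independent terms the answer is classical: the limits are the
infinitely divisible laws, and the Lindeberg--Feller theorem decides when the
limit is normal \cite{feller}. For quadratic statistics, several parts of the
answer are known. There are sufficient conditions for normal limits
\cite{hall,dejong}, for infinitely divisible limits \cite{jj}, for Poisson and
stable limits \cite{ddms}, and for approximation by Gaussian quadratic forms
\cite{hldg}. The necessity of moment conditions for a fixed kernel was proved in
\cite{gz}. Closest to our work are three groups of results. Kallenberg
represented the exchangeable random measures in the plane and the continuous
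exchangeable sheets \cite{kal90,kal}. The first of these representations
describes the limits of samples from sparse graphs \cite{bccv}. Finally, the
limits of quadratic forms with coefficients in $\{0,1\}$ were characterized for
sparse Bernoulli variables in \cite{bmm}, and for variables with a fixed law of
finite variance in \cite{bdmm}. We know of no earlier classification that allows
arbitrary signed kernels and arbitrary normalizations.

In this paper we give that classification (Theorem~\ref{main}), and a
Lindeberg--Feller theorem for quadratic statistics (Theorem~\ref{clt}). We then
turn to the two examples of \cite{hk}. Problem classes of Lego type turn out to
produce every possible limit. For the Wiener problem class we find how many
points are needed for a normal law, and how many for the free theory
(Theorem~\ref{star}). The two thresholds are different.

\section{General formalism}
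Let $x_1,x_2,\ldots$ be independent and uniform in $\Kube=[0,1)^s$. A problem
class is a centered Gaussian measure on functions on $\Kube$, with a measurable
two-point function $\cC$ such that $\int\cC(x,x)\,dx<\infty$. Its discrepancy is
\begin{align}
 &D_N=\frac1N\sum_{i,j=1}^N\cB(x_i,x_j)\;,\\
 &\cB(x,y)=\cC(x,y)-\int\cC(x,t)\,dt-\int\cC(t,y)\,dt+\iint\cC\;.\notag
\end{align}
Both $s$ and $\cC$ may depend on $N$. A {\em scaling limit} is a limit in law of
$(D_N-B_N)/A_N$, with constants $A_N>0$ and $B_N$, along some sequence
$N\to\infty$. A {\em quadratic statistic} is a variable
\begin{equation}
 U_N=\sum_{1\le i<j\le N}h_N(x_i,x_j)\;,
\label{defU}
\end{equation}
where $h_N$ is any real, symmetric, measurable function. Constants and diagonal
terms can be distributed over the pairs, so $(D_N-B_N)/A_N$ is a quadratic
statistic. Every probability measure on a Polish space is an image of the
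uniform measure, so the use of the cube is no restriction.

We mostly omit the index $N$ on functions and sets. The letter $C$ denotes
constants that do not depend on $N$, and
\begin{equation}
 \tau(t)=\max(-1,\min(t,1))\;.
\end{equation}
For a Poisson process $\Pi=\{x_i\}$ with finite intensity $\mu$, a function
$b\in L^2(\mu)$ and a symmetric $a\in L^2(\mu^2)$, we write
\begin{align}
 &I_1(b)=\sum_ib(x_i)-\int b\,d\mu\;,\notag\\
 &I_2(a)=\sum_{i<j}a(x_i,x_j)-\sum_i\int a(x_i,y)\,\mu(dy)
         +\half\iint a\,d\mu^2\;.
\end{align}
These variables are centered and orthogonal, with variances $\|b\|^2$ and
$\half\|a\|^2$ \cite{lp}. We identify a kernel with its integral operator on
$L^2(\mu)$, and denote the operator norm by $\|a\|_\op$.

\subsection{The limit laws\label{laws}}
Take a $\si$-finite measure space $(T,\mu)$, divided into a {\em heavy} part
$T_0$ of finite measure and a {\em light} part $T_1$. Take measurable functions
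$f:T\to\Real$, $g:T\to\ell^2$ and $k:T^2\times[0,1]\to\Real$, the last one
symmetric in its first two arguments. We call these data {\em admissible} if
\begin{align}
 &\int_{T_1}\bigl(\tau(f)^2+|g|^2\bigr)\,d\mu
  +\iint_{T_1^2}\int_0^1\tau(k)^2\,d\zeta\,d\mu^2<\infty\;,\label{adm1}\\
 &\int_{T_1}\int_0^1\tau(k(x,y,\zeta))^2\,d\zeta\,\mu(dy)<\infty
  \quad\text{for almost every }x\in T_0\;.\label{adm2}
\end{align}
Let $\{x_i\}$ be a Poisson process with intensity $\mu$, let the $\zeta_{ij}$ be
uniform in $[0,1]$, and let $\ga=(\ga_n)$ be standard normal variables, all
independent. Put $\bar k(x,y)=\int_0^1\tau(k(x,y,\zeta))\,d\zeta$. For a set
$S\supset T_0$ of finite measure, with light part $S_1=S\cap T_1$, define
\begin{align}
 L_S={}&\sum_{i<j}k(x_i,x_j,\zeta_{ij})
   +\sum_i\Bigl[f(x_i)+g(x_i)\cdot\ga-\int_{S_1}\bar k(x_i,y)\,\mu(dy)\Bigr]
   \notag\\
  &-\int_{S_1}\tau(f)\,d\mu-\Bigl(\int_{S_1}g\,d\mu\Bigr)\cdot\ga
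   +\half\iint_{S_1^2}\bar k\,d\mu^2\;,
\label{defL}
\end{align}
where the sums run over the points in $S$.

As $S$ increases to $T$, the variable $L_S$ converges in probability to a limit
$L$. To see this, write $f=\tau(f)+(f-\tau(f))$, and similarly for $k$. By
\eqn{adm1}, the second parts vanish for all but finitely many light points and
pairs of light points. The other terms without a heavy point add up to
\[
 I_1(\tau(f))+I_1(g\cdot\ga)+I_2(\bar k)+\sum_{i<j}(\tau(k)-\bar k)\;,
\]
restricted to $S_1$, and this converges in $L^2$ by \eqn{adm1}. Each of the
finitely many heavy points contributes a compensated Poisson sum over $S_1$,
which converges in the same way by \eqn{adm2}.

\begin{theorem}\label{main}
For a probability law on $\Real$ the following are equivalent.
\begin{itemize}
\item[(a)] It is a scaling limit of quadratic discrepancies.
\item[(b)] It is a limit in law of quadratic statistics $U_N$ along a sequence
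$N\to\infty$.
\item[(c)] It is the law of
\begin{equation}
 Z+\sum_n\bigl[\al_n\ga_n+\la_n(\ga_n^2-1)\bigr]+L\;,
\label{canon}
\end{equation}
where $(\al_n),(\la_n)\in\ell^2$, where $L$ is formed from admissible data with
the same $\ga_n$, and where $Z$ is infinitely divisible and independent of
everything else.
\end{itemize}
Each such law is a scaling limit along the full sequence of $N$, with problem
classes that consist of step functions.
\end{theorem}

The terms with $\la_n$ are those of the free theory. The variable $L$ describes
individual points that stay visible in the limit. They couple to the Gaussian
modes through $g$ and to each other through $k$. The class is strictly larger
than that of the infinitely divisible laws: $T=T_0$, $f=g=0$ and $k=1$ give the
number of pairs in a Poisson sample, which takes the values $0$ and $1$ but not
$2$. The representation of a given law is not unique.

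That (a) implies (b) has been noted. We prove that (b) implies (c) in
Sections~\ref{gauge}--\ref{visible}, and that (c) implies (a) in
Section~\ref{lego}.

\subsection{Gauge freedom\label{gauge}}
Suppose that $(U_N)$ is tight, and let $\mu=N\,dx$ on $\Kube$. Our first task is
to turn tightness into bounds on $h$. Since $h$ need not be integrable, we cannot
center it. Instead we use the freedom to subtract $u(x)+u(y)$, which is the way
in which a change of gauge in \cite{hk} acts on the two-point function. Put
$\bar N=\lfloor N/2\rfloor$, let $(y_j)$ be an independent uniform sample, and
define
\[
 Q[k]=\sum_{i,j\le\bar N}k(x_i,y_j)^2\;.
\]

\begin{lemma}\label{fix}
There are functions $u$ such that $Q[k]$ is tight for
$k(x,y)=h(x,y)-u(x)-u(y)$.
\end{lemma}
\Proof We symmetrize, as in \cite{gz}. Divide the sample into two blocks $(x_i)$
and $(y_j)$ of size $\bar N$, and one further point if $N$ is odd. Replace
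neither, one or both blocks by independent copies. The alternating sum of the
four resulting values of $U_N$ is tight, and it equals $\sum_{i,j}H_{ij}$, where
\[
 H_{ij}=H(x_i,x_i';y_j,y_j')\;,\quad
 H(x,x';y,y')=h(x,y)-h(x',y)-h(x,y')+h(x',y')\;.
\]
It has the same law as $\sum\ep_i\ep_j'H_{ij}$ with independent random signs.
Given the points, the fourth moment of this sum is at most
$9(\sum H_{ij}^2)^2$. By the Paley--Zygmund inequality, its square is at least
$\half\sum H_{ij}^2$ with conditional probability at least $1/36$. Hence
$\sum H_{ij}^2$ is tight, and there are $\theta_m>0$ with
$\E\exp(-\theta_m\sum H_{ij}^2)\ge1-4^{-m}$ for all $N$ and $m\ge1$.

Now replace all $x_i'$ by a single uniform point $x_0$. This can only increase
the expectation, because for $F\ge0$
\[
 \Bigl(\iint F(x,x')\,dx\,dx'\Bigr)^{\bar N}
 \le\int\Bigl(\int F(x,x_0)\,dx\Bigr)^{\bar N}dx_0\;.
\]
The same holds when all $y_j'$ are replaced by a single $y_0$. With
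$H^0(x,y)=H(x,x_0;y,y_0)$, the quantity
$\sum_m2^m(1-\E e^{-\theta_mQ[H^0]})$ therefore has average at most $1$ over
$(x_0,y_0)$. Choose $(x_0,y_0)$ where it is at most $1$. Then $Q[H^0]$ is tight,
and $k(x,y)=\half[H^0(x,y)+H^0(y,x)]$ has the required form. \QED

The next lemma is a quantitative form of the finiteness criterion for double
Poisson sums in \cite{ks,kal90}. It is proved in Appendix A.

\begin{lemma}\label{trunc}
Let $k$ be symmetric with $\Prob(Q[k]\ge M^2)\le\de\le1/10$. There is a set
$E\subset\Kube$ such that, with an absolute constant $C$,
\begin{align*}
 &\mu(E)\le C\de\;,\qquad
  \mu^2\{(x,y)\in E^c\times E^c:|k(x,y)|>M\}\le C\de\;,\\
 &\int\tau(k(x,y)/M)^2\,\mu(dy)\le C\quad\text{for }x\notin E\;,\qquad
  \iint_{E^c\times E^c}\tau(k/M)^2\,d\mu^2\le C\;.
\end{align*}
\end{lemma}

Let $U(m)$ be the sum (\ref{defU}) over the first $m$ points, with the same
kernel $h=h_N$.

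\begin{lemma}\label{pois}
$Q[h]$ is tight. If $N'$ is an independent Poisson variable with mean $N$, then
$U(N')-U(N)\to0$ in probability.
\end{lemma}
\Proof Fix a small $\de$ and apply Lemma~\ref{trunc} to the kernel $k$ of
Lemma~\ref{fix}. In this proof $C$ does not depend on $\de$. Let $\tilde k$
equal $k$ on the pairs in $E^c\times E^c$ with $|k|\le M$, and zero elsewhere.
Outside an event of probability $C\de$, we have $k=\tilde k$ on all pairs among
the first $2N$ points. Let $\hat k$ be $\tilde k$ centered in both variables.
Outside that event, for $m\le2N$ and a suitable function $v$,
\[
 U(m)=W_m+\frac{m-1}{N}V_m\;,\qquad
 W_m=\sum_{i<j\le m}\hat k(x_i,x_j)\;,\qquad V_m=\sum_{i\le m}v(x_i)\;.
\]
Here $\E W_m^2\le CM^2$ and $\E(W_m-W_N)^2\le CM^2|m-N|/N$. Because $U(N)$ is
tight, there is an $M'$, independent of $N$, with $\Prob(|V_N|>M')\le C\de$.

The characteristic function $\varphi$ of $v(x_1)$ thus satisfies
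$|\varphi^N-1|\le C\de$ on the interval $|\theta|\le\de/M'$. Following its
logarithm continuously from $\theta=0$, we get $|N\log\varphi|\le C\de$, and so
$|\varphi^m-1|\le C\de m/N$ on this interval. It follows that
$\Prob(|V_m|>2M'/\de)\le C\de$ for $m\le N$, and that a sum of $o(N)$ terms
$v(x_i)$ tends to zero in probability. Since $\de$ is arbitrary, the family of
all $U(m)$ with $m\le N$ is tight, and $U(m)-U(N)\to0$ in probability whenever
$m-N=o(N)$. This gives the second statement.

Given the signs, $\sum_{i,j\le\bar N}\ep_i\ep_j'h(x_i,y_j)$ is a signed sum of
four sums over products of blocks. Each of these is a signed sum of three
variables distributed like some $U(m)$ with $m\le N$. The whole sum is
therefore tight, and the Paley--Zygmund inequality shows that $Q[h]$ is tight.
\QED

From now on the points form a Poisson process $\Pi$ with intensity $\mu$. Apply
Lemma~\ref{trunc} to $h$ with $\de=1/10$ and a fixed $M\ge1$, and put
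\[
 T_0=E\;,\quad T_1=E^c\;,\quad
 r(x)=\int\tau(h(x,y))^2\,\mu(dy)\;,\quad
 f(x)=\int_{T_1}\tau(h(x,y))\,\mu(dy)\;.
\]
Let $L^N_S$ denote \eqn{defL} for these data, with $k=h$ and $g=0$. Then
$U(N')=L^N_\Kube+c_N$ with a constant $c_N$. We claim that $c_N$ is bounded and
that
\begin{align}
 &\mu(T_0)+\sup_{T_1}r+\iint_{T_1^2}\tau(h)^2\,d\mu^2+\int\tau(f)^2\,d\mu\le C\;,
  \label{F1}\\
 &\max_ir(x_i)\;,\quad\max_{i<j}|h(x_i,x_j)|\;,\quad\max_i|f(x_i)|
  \quad\text{are tight.}\label{F2}
\end{align}
The statements that do not involve $f$ follow from Lemma~\ref{trunc}, applied to
$h$ with $\de=1/10$ and with $\de$ arbitrarily small. By the decomposition in
Section~\ref{laws}, they imply that \eqn{defL} with $S=\Kube$ and with $f$
replaced by zero is tight. Hence $\sum_if(x_i)$ is tight up to a shift. The
modulus of its characteristic function is $\exp(-\int(1-\cos\theta f)\,d\mu)$.
Averaging the exponent over $|\theta|\le\theta_0$ shows that
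$\sup_N\int\tau(\theta_0f)^2\,d\mu\to0$ as $\theta_0\to0$. This gives the
statements about $f$. Then $L^N_\Kube$ is tight, and $c_N$ is bounded.

\subsection{Diffuse points\label{diffuse}}
Points that are individually negligible act in two ways. They build up
collective Gaussian modes, and they add independent noise. The following
estimate identifies the noise. For real $a,a'$ we write
\[
 [a,a']=a^2+\one\{a'\ne0\}\;,\qquad
 \psi(a,a')=e^{\im(a+a')}-1-\im a\;,
\]
so that $|\psi(a,a')|\le2[a,a']$ and $|e^{\im(a+a')}-1|^2\le4[a,a']$.

\begin{lemma}\label{key}
For a Poisson process with finite intensity $\mu$, functions $b,b'$ and
symmetric kernels $a,a'$, let
\[
 V=I_1(b)+\sum_ib'(x_i)+I_2(a)+\sum_{i<j}a'(x_i,x_j)\;,\qquad
 v(y)=\int[a,a'](x,y)\,\mu(dx)\;.
\]
If $\int[b,b']\,d\mu$, $\|v\|_1$ and $\|v\|_2$ are at most $M$, then
\begin{equation}
 \bigl|\E e^{\im V}-e^{\Psi_1+\Psi_2}\bigr|\le C(M)\bigl(\|a\|_\op+\|v\|_2\bigr)\;,
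\end{equation}
where $\Psi_1=\int\psi(b,b')\,d\mu$ and $\Psi_2=\half\iint\psi(a,a')\,d\mu^2$.
\end{lemma}

The proof is in Appendix B. We also need a way to separate scales. Let $m_N$ be
measures on $(0,\infty)$ with bounded mass. Along a subsequence, for every
$\ep_N$ that tends to zero slowly enough,
\begin{equation}
 \lim_{\ep\downarrow0}\,\limsup_N\,m_N\bigl((\ep_N,\ep]\bigr)=0\;.
\label{split}
\end{equation}
Indeed, we can arrange that $m_N((\ep,\infty))\to F(\ep)$ for rational $\ep>0$,
and then $m_N((\ep_N,\infty))\to F(0+)$ if $\ep_N$ is slow enough.

The setting for the rest of this subsection is the following, for each $N$. A
Poisson process $\{y_j\}$ lives on a finite measure space $(\De,\mu)$. A finite
measure space $(X,\nu)$ contains $\De$, with $\nu=\mu$ there, and a further point
$*$ of mass one. Two kernels $a,a'$ on $X\times\De$ are symmetric on
$\De\times\De$, and
\begin{equation}
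 w_0(y)=\int_X[a,a'](x,y)\,\nu(dx)\quad\text{satisfies}\quad
 \int_\De w_0\,d\mu\le C\;,\quad d_N=\sup_\De w_0\to0\;.
\label{small}
\end{equation}
We write $a_x=a(x,\cdot)$. As an operator, and inside $I_2$, $a$ is restricted to
$\De\times\De$.

The positive operator $R=\int a_x\otimes a_x\,\nu(dx)$ on $L^2(\De)$ has bounded
trace. Let $\rho_1\ge\rho_2\ge\cdots$ be its eigenvalues and $e_n$ its orthonormal
eigenfunctions. Computing the trace of $\one_AR$ for every set $A$ shows that
\begin{equation}
 \sum_n\rho_ne_n(y)^2=\int a_x(y)^2\,\nu(dx)\le w_0(y)\quad\text{a.e.}
\label{diag}
\end{equation}
Apply \eqn{split} to the measure with mass $\rho_n$ at each $\rho_n$, taking
$\ep_N\ge d_N^{1/2}$. Let $P$ project onto the $J_N$ eigenfunctions with
$\rho_n>\ep_N$. Along a subsequence, $J_N$ is constant or tends to infinity. Mode
indices are from now on at most $J_N$. Put $a_x^\perp=(1-P)a_x$. For
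$\Phi\in L^2(\De)$ we have $\|a\Phi\|^2\le(\Phi,R\Phi)$. Together with
\eqn{diag} and its analogue for $(1-P)R$, this gives
\begin{align}
 &\sum_{n\le J_N}e_n(y)^2\le d_N^{1/2}\;,\qquad
  \|a-PaP\|_\op\le2\ep_N^{1/2}\;,\label{D1}\\
 &\int|(\Phi,a_x^\perp)|^2\,\nu(dx)\le\ep_N\|\Phi\|^2\;,\qquad
  \int a_x^\perp(y)^2\,\nu(dx)\le w_0(y)\;.\label{D2}
\end{align}
Define $\Ga_n=I_1(e_n)$, $g_n(x)=(a_x,e_n)$ and $\kappa_{nm}=(e_n,ae_m)$. Then
$\int g_n^2\,d\nu=\rho_n$ and $\sum_m\kappa_{nm}^2\le\rho_n$. Since
$\rho_n\le C/n$, \eqn{split} yields
\begin{equation}
 \lim_{J\to\infty}\limsup_N\sum_{J<n\le J_N}
 \Bigl(\int g_n^2\,d\nu+\sum_m\kappa_{nm}^2\Bigr)=0\;.
\label{tail}
\end{equation}

The interaction of a point $x\in X$ with the diffuse points now splits as
\begin{equation}
 I_1(a_x)+\sum_ja'(x,y_j)=g(x)\cdot\Ga+\La(x)\;,\qquad
 \La(x)=I_1(a_x^\perp)+\sum_ja'(x,y_j)\;.
\end{equation}
The row $*$ represents a linear term. The contribution of the diffuse points
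alone is
\begin{align}
 Y_N&=I_1(a_*)+\sum_ja'(*,y_j)+I_2(a)+\sum_{i<j}a'(y_i,y_j)
     =g(*)\cdot\Ga+I_2(PaP)+Z_N\;,\notag\\
 Z_N&=\La(*)+I_2(a-PaP)+\sum_{i<j}a'(y_i,y_j)\;.
\end{align}

\begin{lemma}\label{indep}
Let $S\subset X$ have bounded measure, and let $\int[a,a'](x,y)\,\mu(dy)\le C$
on $S$. Fix $J$ and $m$. At every fixed argument, the joint characteristic
function of
\[
 \Ga_1,\ldots,\Ga_J,\;Z_N,\;\La(x_1),\ldots,\La(x_m)
\]
differs from the product of the individual ones by a function of
$(x_1,\ldots,x_m)$ that tends to zero in $\nu^m$-measure on $S^m$. Each $\Ga_n$
is asymptotically standard normal, and every limit law of $Z_N$ is infinitely
divisible.
\end{lemma}
\Proof A linear combination of these variables has the form of $V$ in
Lemma~\ref{key}, with kernels $\theta(a-PaP)$ and $\theta a'$. By \eqn{D1}, the
rows of $PaP$ have squared norm at most $\|a\|_\op^2d_N^{1/2}$. So $\|v\|_1$ is
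bounded and $\sup v\to0$, and the error in Lemma~\ref{key} tends to zero. The
term $\Psi_2$ depends only on the coefficient $\theta$ of $Z_N$.

It remains to split $\Psi_1$. Start from $b=\sum_{n\le J}\theta_ne_n$ and $b'=0$.
Since $\sup|b|\to0$, we have $\Psi_1\to-\half\sum\theta_n^2$. Now add the rows
$*,x_1,\ldots,x_m$ one at a time. Adding $(ta_x^\perp,ta'_x)$ to $(b,b')$
increases $\Psi_1$ by the exponent $\int\psi(ta_x^\perp,ta_x')\,d\mu$ of $\La(x)$
and by the cross term
\[
 \int\Phi\,\bigl(e^{\im t(a_x^\perp+a'_x)}-1\bigr)\,d\mu
 =\im t\int\Phi\,a_x^\perp\,d\mu+\int\Phi\,\psi(ta_x^\perp,ta_x')\,d\mu\;,
 \qquad\Phi=e^{\im(b+b')}-1\;.
\]
The function $\Phi$ has bounded norm and does not depend on $x$. By \eqn{D2} and
the Cauchy--Schwarz inequality, the modulus of the cross term has $\nu$-integral
at most $C(\ep_N^{1/2}+\|w_0\|_2)$ over $S\cup\{*\}$. This tends to zero by
\eqn{small}. Thus the exponent is asymptotically a sum with one term for each
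variable. The term for $Z_N$ is the exponent of a shifted compound Poisson law,
and weak limits of such laws are infinitely divisible. \QED

Along a subsequence, $g_n(*)$ and $\kappa_{nm}$ converge to square summable
limits $\al_n$ and $\kappa^\infty_{nm}$. We have
\[
 I_2(PaP)=\half\sum_{n,m}\kappa_{nm}\bigl(\Ga_n\Ga_m-\de_{nm}-I_1(e_ne_m)\bigr)\;,
\]
and $I_1(e_ne_m)\to0$ in $L^2$ by \eqn{D1}. By \eqn{tail}, we may restrict to
$n,m\le J$ and let $J\to\infty$ last. If $Z_N$ is tight, it follows that $Y_N$
converges in law, along a subsequence, to
\begin{equation}
 Y=Z+\al\cdot\ga+\half\sum_{n,m}\kappa^\infty_{nm}(\ga_n\ga_m-\de_{nm})\;,
\label{defY}
\end{equation}
where $Z$ is infinitely divisible and independent of $\ga$.

\subsection{Visible points\label{visible}}
We return to the situation of Eqs.~(\ref{F1}) and (\ref{F2}). We sort the points
by a weight, much as vertices are sorted by degree in \cite{bmm,bdmm}. Put
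$\omega=1$ on $T_1$ and $\omega=1/(1+r)$ on $T_0$. Put $w=1$ on $T_0$, and
\[
 w(y)=\frac1N+\tau(f(y))^2+\int\omega(x)\,\tau(h(x,y))^2\,\mu(dx)
 \qquad\text{for }y\in T_1\;.
\]
Then $w\le C$, and $M_N=\int w\,d\mu$ lies between $1$ and $C$. Apply
\eqn{split} to the distribution of $w$ under $w\mu$, and call the resulting
threshold $\de_N$. For fixed $\de\in(0,1)$ let
\[
 \De=\{w\le\de_N\}\;,\qquad G=\{\de_N<w\le\de\}\;,\qquad S=\{w>\de\}\;.
\]
Notice that $S\supset T_0$ and $\mu(S)\le C/\de$.

\subsubsection{Separation}
The set $G$ can be discarded. Consider the terms of
$L^N_\Kube-L^N_{S\cup\De}$ without a heavy point. Their truncated part has second
moment at most $\int_Gw\,d\mu$. The expected number of terms that are changed by
the truncation obeys the same bound. For a given heavy point $x$, the two
corresponding quantities are at most $\int_G\tau(h(x,y))^2\,\mu(dy)$, and the
integral of this against $\omega\mu$ is again at most $\int_Gw\,d\mu$. By
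\eqn{F2}, $\max_i1/\omega(x_i)$ is tight. Therefore
\begin{equation}
 \lim_{\de\downarrow0}\limsup_N
 \Prob\bigl(|L^N_\Kube-L^N_{S\cup\De}|>\ep\bigr)=0\qquad\text{for all }\ep>0\;.
\label{drop}
\end{equation}

Apply Section~\ref{diffuse} with $X=\Kube\cup\{*\}$, with $\nu=\omega\mu$ on
$\Kube$, and with $a=\tau(h)$ and $a'=h-\tau(h)$, where $h(*,y)=f(y)$. Then
$w_0\le2w$ on $\De$, so \eqn{small} holds. By Eqs.~(\ref{F1}) and (\ref{F2}),
$Z_N$ is tight, and so are the $\La(x_i)$ with $x_i\in\Pi\cap S$. Collecting
terms in \eqn{defL} gives
\begin{align}
 L^N_{S\cup\De}={}&Y_N+L^N_S+\sum_{x_i\in S}\bigl[g(x_i)\cdot\Ga+\La(x_i)\bigr]
   \notag\\
  &-\Bigl(\int_{S_1}g\,d\mu\Bigr)\cdot\Ga
   -I_1\Bigl(\int_{S_1}a_x^\perp\,\mu(dx)\Bigr)\;.
\label{collect}
\end{align}
By \eqn{D2}, the last term has variance at most $\mu(S_1)\ep_N\to0$. By
\eqn{tail}, the modes beyond $J$ are negligible if $N\to\infty$ and then
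$J\to\infty$.

The points in $S$ are independent of those in $\De$. For each fixed $t$,
Lemma~\ref{indep} applies to $S\cap\{r\le t\}$, where $\nu$ and $\mu$ are
comparable. By \eqn{F2}, points with $r>t$ are unlikely when $t$ is large. So the
limit law of \eqn{collect} does not change if each $\La(x_i)$ is computed from a
private, independent copy of the process on $\De$. We regard this copy as a mark
of the point $x$, and write
\[
 F(x)=f(x)+\La(x)
\]
for the resulting function of the marked point. For light $x$,
\begin{equation}
 \E\,\tau(F(x))^2\le3\bigl(\tau(f(x))^2+2\|a_x\|^2\bigr)\le6w(x)\;.
\label{boundF}
\end{equation}

\subsubsection{The limit data}
We use the Aldous--Hoover theorem in the following form \cite[Ch.~7]{kal}.
Consider an infinite symmetric array with values in a Polish space. Suppose that
its law is invariant under finite permutations of the indices, and that its
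restrictions to disjoint sets of indices are independent. Then it has the law of
an array with diagonal entries $A(\xi_i)$ and other entries
$B(\xi_i,\xi_j,\zeta_{ij})$. Here $A$ and $B$ are measurable, $B$ is symmetric in
its first two arguments, and the $\xi_i$ and $\zeta_{ij}=\zeta_{ji}$ are
independent and uniform in $[0,1]$.

Draw independent marked points $X_1,X_2,\ldots$ from the probability measure
$w\mu/M_N$. Form the array with diagonal entries
$(w,\one_{T_0},F,g_1,g_2,\ldots)(X_i)$ and other entries $h(X_i,X_j)$. We take
$g_n=0$ for $n>J_N$, and compactify the real line in each coordinate. Along a
subsequence, the array converges in law and $M_N\to M_\infty$. The limit
inherits both hypotheses of the theorem. It is therefore represented by
functions $(w^\infty,\one_{T_0^\infty},f^\infty,g^\infty)(\xi)$ and
$k^\infty(\xi,\xi',\zeta)$. Put
\[
 T^\infty=\{w^\infty>0\}\;,\qquad
 \mu^\infty(d\xi)=\frac{M_\infty\,d\xi}{w^\infty(\xi)}\;,\qquad
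 S(\de)=\{w^\infty>\de\}\;.
\]

Let $\de$ run through a sequence tending to zero that avoids the atoms of the
law of $w^\infty$. The measure $\mu|_S$ has density $M_N\one\{w>\de\}/w$ with
respect to the law of $X_1$. This density is bounded, and it is almost surely
continuous under the limit law. Hence the marked Poisson configuration in $S$,
with the values of $h$ on its pairs, converges in law to that in $S(\de)$.

The integrals over $S_1$ converge jointly with the configuration. For example,
$\int_{S_1}\tau(h(X_i,y))\,\mu(dy)$ is approximated in $L^2$, uniformly in $N$,
by an average over finitely many further points $X_j$. That average is a
bounded and almost surely continuous function of the array. The same argument
applies to $\tau(h)^2$, to $\tau(F)$ and its square, to the $g_n$ and their
squares, which are bounded on $T_1$, and to the double integrals.

The values of $F$ and $h$ in the configuration are tight, and $|g|^2\le r$. So
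$f^\infty$, $k^\infty$ and $|g^\infty|$ are finite almost everywhere on
$T^\infty$. Condition (\ref{adm1}) follows from Eqs.~(\ref{F1}) and
(\ref{boundF}) and from $\int|g|^2\,d\nu\le C$, because these bounds do not depend
on $\de$. Condition (\ref{adm2}) follows because
$\int_{S_1}\tau(h(x_i,y))^2\,\mu(dy)\le r(x_i)$ is tight uniformly in $\de$. The
limit data are thus admissible.

The constant compensator in \eqn{collect} contains $\tau(f)$ rather than
$\tau(F)$. For fixed $\de$ the difference is a bounded constant. Along a
diagonal subsequence we therefore obtain, for each $\de$,
\[
 L^N_{S\cup\De}+c_N\;\longrightarrow\;Y+L_{S(\de)}+c(\de)\qquad\text{in law,}
\]
with constants $c(\de)$. Here $Y$ and $L_{S(\de)}$ share $\ga$ and are otherwise
built from independent variables.

By \eqn{drop} and Lemma~\ref{pois}, the law on the right tends to the limit law
of $U_N$ as $\de\to0$. Also $L_{S(\de)}\to L$ in probability. So $c(\de)$ is
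bounded, and we absorb one of its limit points into $Z$. Finally, an orthogonal
transformation of $\ell^2$ diagonalizes $\kappa^\infty$ and rotates $\al$ and
$g^\infty$. The result is \eqn{canon}, which proves that (b) implies (c).

\subsection{Gaussian limits}
A quadratic statistic with mean zero and variance one can be written as
\begin{equation}
 U_N=\sum_{i\le N}f(x_i)+\sum_{i<j\le N}k(x_i,x_j)\;,\qquad
 \int f(x)\,dx=0\;,\quad\int k(x,y)\,dy=0\;.
\label{hoeff}
\end{equation}
For a standardized discrepancy, with $\si^2$ the variance of $ND_N$,
\begin{equation}
 f(x)=\frac1\si\Bigl(\cB(x,x)-\int\cB(t,t)\,dt\Bigr)\;,\qquad k=\frac2\si\,\cB\;.
\label{stand}
\end{equation}
As before $\mu=N\,dx$, and now we put $w(x)=f(x)^2+\int k(x,y)^2\,\mu(dy)$.

\begin{theorem}\label{clt}
Let $U_N$ be given by \eqn{hoeff}, with variance one, and let $N\to\infty$. Then
$U_N$ converges in law to a standard normal variable if and only if, for every
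$\ep>0$,
\begin{equation}
 \int_{\{w>\ep\}}w\,d\mu\to0\;,\qquad
 \iint_{\{|k|>\ep\}}k^2\,d\mu^2\to0\;,\qquad
 \|k\|_\op\to0\;,
\label{lind}
\end{equation}
where the operator norm is taken on $L^2(\mu)$.
\end{theorem}

In words: no single point, no single pair and no single mode may matter. The
last condition is the counterpart of the `law of large number of modes' of
\cite{hkh,thesis}.

\medskip
\Proof Replacing $N$ by a Poisson number of points changes \eqn{hoeff} by $o(1)$
in $L^2$, by orthogonality of its terms. We may therefore work with
$U(\Pi)=I_1(f)+I_2(k)$, whose variance tends to one. For $A\subset\Kube$, let
$U^A$ be the same expression with $f$ and $k$ restricted to $A$. Then
$U^A=\E[U\mid\Pi\cap A]$, and
\begin{equation}
 \half\int_{A^c}w\,d\mu\le\E U^2-\E(U^A)^2=\E(U-U^A)^2\le\int_{A^c}w\,d\mu\;.
\label{loss}
\end{equation}

Assume \eqn{lind}. By the first condition we may restrict to
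$\De=\{w\le\de_N\}$, where $\de_N\to0$ slowly. By the third, Lemma~\ref{key}
applies to $\theta U^\De$ with $a'=b'=0$ and with a vanishing error. By the
second, $\Psi_1+\Psi_2\to-\theta^2/2$. This proves sufficiency.

Conversely, assume that the limit is standard normal. The idea is that a cluster
of $m$ points costs only about $1/m!$ in probability, which is too cheap for a
Gaussian tail. We have $\int w\,d\mu\le4$. For large $N$, choose
$S\supset\{w>\ep\}$ with $\mu(S)=c=1+4/\ep$. Let $\Pi^0=\Pi\setminus S$, and let
$X_1,\ldots,X_m$ be independent and uniform in $S$. For $t\in\{0,1\}^m$ put
\[
 q(t)=U\bigl(\Pi^0\cup\{X_i:t_i=1\}\bigr)
     =U(\Pi^0)+\sum_it_id_i+\sum_{i<j}t_it_jk(X_i,X_j)\;,
\]
where $d_i=f(X_i)+\sum_{y\in\Pi^0}k(X_i,y)$. The law of $q(t)$ is that of $U$,
conditioned on having exactly $\sum t_i$ points in $S$. This event has
probability at least $e^{-c}/m!$, so
\[
 \limsup_N\Prob\bigl(\max_t|q(t)|>m^{3/4}\bigr)
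 \le2^me^c\,m!\;\Prob(|\ga_1|\ge m^{3/4})\;,
\]
and the right side tends to zero as $m\to\infty$.

If $\max|q|\le m^{3/4}$, Parseval's identity on $\{0,1\}^m$ gives
$\sum_{i<j}k(X_i,X_j)^2\le16m^{3/2}$. By exchangeability, and because $m$ is
arbitrary, $k(X_1,X_2)\to0$ in probability. For fixed $m$ the same event then
gives $\sum_i|d_i|\le4m^{3/4}$, up to a term that vanishes in probability. So
$d_1\to0$ in probability as well.

It follows that $U(\Pi)-U(\Pi^0)\to0$ in probability. The convergence also holds
in $L^1$, since $\E U(\Pi^0)^2\le e^c\,\E U^2$. Conditioning on $\Pi^0$, we find
that $U-U^{S^c}\to0$ in $L^1$. Hence $U^{S^c}$ is asymptotically standard normal,
and $\liminf\E(U^{S^c})^2\ge1$ by Fatou's lemma. Now \eqn{loss} gives the first
condition.

We can therefore restrict to $\De=\{w\le\de_N\}$ again, which changes $f$ and $k$
by $o(1)$ in $L^2$. Apply Section~\ref{diffuse} with $X=\De\cup\{*\}$, $a=k$,
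$a_*=f$ and $a'=0$. Every subsequence has a further subsequence with a limit of
the form (\ref{defY}). After diagonalization, each term
$\al_n\ga_n+\la_n(\ga_n^2-1)$ is an independent summand of a normal variable. By
Cram\'er's theorem \cite{feller}, it is normal or constant. If $\la_n\ne0$, it is
non-constant and bounded on one side. So $\kappa^\infty=0$, and Eqs.~(\ref{tail})
and (\ref{D1}) give the third condition.

Lemma~\ref{key} now shows that
$\int(1-\cos f)\,d\mu+\half\iint(1-\cos k)\,d\mu^2\to\half$. Subtracting this from
half the variance, we get $\iint(\half k^2-1+\cos k)\,d\mu^2\to0$. The integrand
is non-negative, and on $\{|k|>\ep\}$ it is at least a positive multiple of
$k^2$. This is the second condition. \QED

\section{The Lego problem class\label{lego}}
\subsection{Definition}
Divide $\Kube$ into finitely many bins with volumes $w_n$, and let $S_n$ be the
number of points in bin $n$. Consider step functions whose heights are Gaussian
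with covariance matrix $c_{nm}$. Their discrepancy is given by
\begin{equation}
 ND_N=\sum_{n,m}c_{nm}(S_n-Nw_n)(S_m-Nw_m)\;.
\label{legoD}
\end{equation}
The Lego discrepancy of \cite{hk} has $c_{nm}=\de_{nm}/w_n$. Here we allow any
positive semidefinite matrix.

\subsection{Every limit occurs}
The scaling limits of \eqn{legoD} along the full sequence of $N$ form a weakly
closed set, by a diagonal argument. To prove that (c) implies (a), it therefore
suffices to show two things: that \eqn{canon} is a weak limit of polynomials of
degree at most two in finitely many independent Poisson variables, and that each
such polynomial is one of these scaling limits.

The variable $Z$ is a limit of polynomials of degree one. In the remaining terms
we replace $L$ by $L_S$ and keep finitely many $\ga_n$. The functions summed over
points and pairs in \eqn{defL} can be approximated in measure by step functions
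on a finite partition of $S$, with intervals as steps in $\zeta$.

To remove the $\zeta_{ij}$, give each point an independent uniform mark $u_i$,
and replace $\zeta_{ij}$ by the fractional part of $Mu_iu_j$. As $M\to\infty$
these fractional parts converge jointly to independent uniform variables.
Indeed, a non-zero form $\sum_{i<j}n_{ij}u_iu_j$ has a density, so the
Riemann--Lebesgue lemma applies to every non-trivial Fourier coefficient. One
more approximation by step functions, now of $(x,u)$, leaves a quadratic
polynomial in the $\ga_n$ and in Poisson counts. Each $\ga_n$ is itself a limit
of standardized Poisson variables. This proves the first statement.

Now take a polynomial in independent Poisson variables with means
$\mu_1,\ldots,\mu_d$, and write it as
\[
 q(S)=\sum_{n,m=1}^dA_{nm}(S_n-\mu_n)(S_m-\mu_m)+\sum_{n=1}^db_nS_n+\text{const}\;.
\]
Put $\mu_0=N-\sum_{n\ge1}\mu_n$ and $b_0=0$, and take bins of volume $\mu_n/N$.
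The counts $S_1,\ldots,S_d$ converge to the given Poisson variables. Cut every
bin into $M=N^3$ cells of equal volume, with counts $S_{n,l}$, and define
\[
 ND_N=\sum_{n,m=1}^dA_{nm}(S_n-\mu_n)(S_m-\mu_m)
  +\sum_{n=0}^d\frac{t+b_n}{1-2\mu_n/M}\sum_{l=1}^M
   \Bigl(S_{n,l}-\frac{\mu_n}M\Bigr)^2\;.
\]
For $t=t_N$ large enough, this is a positive definite form in the centered cell
counts, so it is of the type (\ref{legoD}). With probability at least $1-N^2/M$,
no cell contains two points. In that case the inner sum equals
$(1-2\mu_n/M)S_n+\mu_n^2/M$. Since $\sum_{n=0}^dS_n=N$, we get
$ND_N=q(S)+\text{const}$. This completes the proof of Theorem~\ref{main}.

\section{The $L_2^*$-discrepancy and the Wiener problem class}
\subsection{Definition}
After the reflection $x^\nu\mapsto1-x^\nu$, the $L_2^*$-discrepancy belongs to
the two-point function $\cC(x,y)=\prod_\nu\min(x^\nu,y^\nu)$ \cite{woz}. Put
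\[
 p(x)=\cC(x,x)=\prod_\nu x^\nu\;,\qquad
 m(x)=\int\cC(x,y)\,dy=\prod_\nu x^\nu\bigl(1-\half x^\nu\bigr)\;.
\]
Then
\begin{equation}
 ND_N=\sum_ip(x_i)+\sum_{i\ne j}\cC(x_i,x_j)-2N\sum_im(x_i)+N^23^{-s}\;.
\label{warnock}
\end{equation}
Let $D_\infty=\sum_n\la_n\ga_n^2$, where the $\la_n$ are the eigenvalues of $\cB$
on $L^2(dx)$. This is the prediction of the free theory in dimension $s$. Define
the increasing function
\[
 \beta(\al)=\log(1+\al)-\frac\al{1+\al}\;,\qquad
 \beta_*=\beta(2)=\log3-\frac23\;,\qquad e^{\beta_*}=1.540\ldots
\]

\begin{theorem}\label{star}
Let $s\to\infty$ and $N\to\infty$. For the $L_2^*$-discrepancy the following hold.
\begin{itemize}
\item[(i)] $D_N$, standardized by its mean and variance, is asymptotically
standard normal if and only if $(\log N-\beta_*s)/\sqrt s\to+\infty$.
\item[(ii)] If $s^{-1}\log N\to\beta(\al)$ with $0<\al<2$, then $(D_N-B_N)/A_N$
converges, for suitable constants, to a stable law with L\'evy measure
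$y^{-1-\al}\,dy$ on $y>0$.
\item[(iii)] $\sup_t|\Prob(D_N\le t)-\Prob(D_\infty\le t)|\to0$ if and only if
$N/2^s\to\infty$.
\end{itemize}
\end{theorem}

The following integrals factorize over the co-ordinates:
\[
 \int p^t=(1+t)^{-s}\;,\qquad
 \iint\cC^t=\Bigl(\frac2{(1+t)(2+t)}\Bigr)^s\;,\qquad
 \int m^2=\Bigl(\frac2{15}\Bigr)^s\;.
\]
The largest eigenvalue of $\cC$ on $L^2(dx)$ is $(4/\pi^2)^s$, and it bounds that
of $\cB$. Since $2/15<1/6$, we have $\iint\cB^2\sim6^{-s}$. The variances $\si^2$
of $ND_N$ and $\si_0^2$ of $ND_\infty$ therefore satisfy
\begin{equation}
 \si^2\sim N3^{-s}+2N^26^{-s}\;,\qquad\si_0^2\sim2N^26^{-s}\;.
\label{var}
\end{equation}
Likewise,
\begin{equation}
 \mathrm{Var}\Bigl(ND_N-\sum_ip(x_i)\Bigr)\le C\si_0^2\;.
\label{rest}
\end{equation}

\subsection{The Gaussian phase}
We apply Theorem~\ref{clt}. Its conditions are not affected by changes in $f$ and
$k$ that tend to zero in $L^2(\mu)$ and $L^2(\mu^2)$. So in \eqn{stand} we may
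replace $f$ by $p/\si$ and $k$ by $2\cC/\si$. With
$r(x)=\int k(x,y)^2\,\mu(dy)$, and using $\int_0^1\min(x,y)^2dy=x^2-\frac23x^3$, we
find
\[
 \|k\|_\op\le C\Bigl(\frac{4\sqrt6}{\pi^2}\Bigr)^s\;,\quad
 \iint k^3\,d\mu^2\le\frac CN\Bigl(\frac{6^{3/2}}{10}\Bigr)^s\;,\quad
 \int r^2\,d\mu\le\frac CN\Bigl(\frac{52}{35}\Bigr)^s\;.
\]
The first base is below $1$, because $\pi^4>96$. The other two are below
$3/2<e^{\beta_*}$. Under the condition in (i), this settles all of \eqn{lind}
except the Lindeberg condition for $f$. That condition concerns
\[
 \int_{\{p>\ep\si\}}\frac{p^2}{\si^2}\,d\mu
 =\frac{N3^{-s}}{\si^2}\;\Prob\bigl(G_s<-3\log(\ep\si)\bigr)\;,
\]
where $G_s$ is a sum of $s$ independent standard exponential variables. By
\eqn{var},
\[
 -3\log\si\le s-{\textstyle\frac32}(\log N-\beta_*s)+O(1)\;,
\]
with equality if $N\le2^s$. If $(\log N-\beta_*s)/\sqrt s\to\infty$, the
probability tends to zero by the central limit theorem for $G_s$. If this ratio
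is bounded above along a subsequence, then $\si^2\sim N3^{-s}$ there, and the
probability stays away from zero. This proves (i).

\subsection{The stable phase}
The diagonal sum $\sum_ip(x_i)$ is a sum of random exponentials. Stable limits
for such sums are known \cite{bbm,cm}, and here a direct argument is short. For
$\al>0$ and large $s$, define $\ell<s-1$ by $Ne^{-\ell}\ell^{s-1}=(s-1)!$, and put
$A=e^{-\ell}$. Stirling's formula gives $s/\ell\to1+\al$. The density of
$p(x_1)/A$, multiplied by $N$, is
\begin{equation}
 \Bigl(1-\frac{\log y}\ell\Bigr)_+^{s-1}\le y^{-(s-1)/\ell}\;,
\label{levy}
\end{equation}
and it converges to $y^{-1-\al}$. For $\al<2$, the bound gives
$N\Prob(p>tA)\to t^{-\al}/\al$ and
$\lim_{t\downarrow0}\limsup N\E[(p/A)^2\one\{p\le tA\}]=0$. These are the classical
conditions under which $\sum_ip(x_i)/A$, suitably centered, converges to the
stable law in (ii) \cite{feller}. It remains to show that the rest of
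\eqn{warnock} is a constant plus $o(A)$ in probability.

For $1<\al\le2$ we use \eqn{rest}. The exponential rate of $\si_0/A$ is
\begin{equation}
 \beta(\al)+\frac1{1+\al}-\half\log6\;\le\;\log3-\frac13-\half\log6\;<\;0\;,
\label{rate}
\end{equation}
because the left side increases on $[1,2]$.

For $\al\le1$ we use moments of order $\al$ and the subadditivity of $t^\al$. We
have $A^\al=N(1+\al)^{-s}e^{o(s)}$. The density $(1+\al)x^\al$ on $[0,1]$ has
mean at least $\half$, so Jensen's inequality gives
$\int m^\al\le(1+\al)^{-s}(3/4)^{\al s}$. Hence
\begin{align*}
 &\E\Bigl(\frac1A\sum_{i\ne j}\cC(x_i,x_j)\Bigr)^\al
  \le N\bigl(1+\half\al\bigr)^{-s}e^{o(s)}\;,\\
 &\E\Bigl(\frac NA\sum_im(x_i)\Bigr)^\al
  \le\bigl(N(3/4)^s\bigr)^\al e^{o(s)}\;.
\end{align*}
The function $\beta$ is convex on $[0,1]$, so $\beta(\al)\le\al\beta(1)<\al/5$.
This is smaller than $\log(1+\half\al)$ and than $\log(4/3)$. Both bounds
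therefore tend to zero, and (ii) follows.

\subsection{The zeroth order contribution}
The variables $D_\infty$ and $D_N$ have the same mean. Since
$\max_n\la_n^2/\sum_n\la_n^2\le C(96/\pi^4)^s\to0$, the standardized $D_\infty$
is asymptotically normal, as was found in \cite{hkh}. The distance in (iii) thus
tends to zero if and only if
\begin{equation}
 N(D_N-\E D_N)/\si_0\quad\text{is asymptotically standard normal.}
\label{free}
\end{equation}
By \eqn{var}, $\si^2/\si_0^2\sim1+2^{s-1}/N$. If $N/2^s\to\infty$, then
(\ref{free}) follows from (i).

Suppose instead that (\ref{free}) holds along a subsequence on which $N/2^s$ is
bounded. We may assume that $s^{-1}\log N\to b$. If $b>\beta_*$, this contradicts
(i), since $\si/\si_0$ stays away from $1$. If $0<b<\beta_*$, it contradicts (ii),
by the convergence of types. In the two remaining cases we use that
\[
 V=\si_0^{-1}\sum_i\bigl(p(x_i)-2^{-s}\bigr)
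\]
would be tight, by \eqn{rest}.

If $b=0$, then with probability tending to one all $p(x_i)$ are below
$2^{-s-1}$, because $\Prob(G_s\le(s+1)\log2)$ is exponentially small. Then
$V\le-N2^{-s-1}/\si_0\to-\infty$.

If $b=\beta_*$, then $A/\si_0\to\infty$ by \eqn{rate}. By \eqn{levy},
$N\Prob(p>A)$ stays away from zero, while $\Prob(p>A/2)\to0$. With probability
bounded away from zero, the symmetrized sum $\sum_i(p(x_i)-p(x_i'))$ therefore
has a term of modulus at least $A/2$. By symmetry, the sum itself is that large
with at least half this probability. Again $V$ is not tight, and (iii) is proved.

\section{Conclusion}
We have determined all laws that a quadratic discrepancy of random points can
approach when the problem class varies with the number of points. They coincide
with the limit laws of arbitrary quadratic statistics, and problem classes of
step functions already produce all of them. They are built from Gaussian modes,
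from a Poisson process of visible points, and from independent infinitely
divisible noise. For finite variance, the standardized statistic is
asymptotically standard normal exactly when no point, no pair and no mode
matters.

For the $L_2^*$-discrepancy in growing dimension, a normal law sets in at about
$1.54^s$ points, while the free theory becomes accurate only beyond $2^s$ points.
In between, the distribution is normal but wider than the free theory predicts.
All these results concern convergence in law. We have not addressed rates of
convergence, or statistics of degree higher than two.

\section*{Appendix A: Proof of Lemma~\ref{trunc}}
Put $\phi=\tau(k/M)^2$ and $\rho(x)=\bar N\int\phi(x,y)\,dy$, and let
$E=\{\rho>4\}$. For $x\in E$, the sum $\sum_j\phi(x,y_j)$ has mean $\rho$ and
variance at most $\rho$. It is therefore below $1$ with probability at most
$\rho/(\rho-1)^2\le4/9$. If one such row sum reaches $1$, then $Q[k]\ge M^2$. So
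the probability that some $x_i$ lies in $E$ is at most $9\de/5$, and the volume
of $E$ is at most $3\de/\bar N$.

Let $0\le\chi\le\phi$ vanish outside $E^c\times E^c$, and put
$Y=\sum_{i,j}\chi(x_i,y_j)$ and $y=\E Y$. Only terms in the same row or column
are correlated, so $\mathrm{Var}\,Y\le y+4y+4y=9y$. Moreover
$\Prob(Y\ge1)\le\de$.

First take $\chi=\phi$ on $E^c\times E^c$. If $y\ge20$, Chebyshev's inequality
gives $\Prob(Y<1)\le9y/(y-1)^2<\half$, which is impossible. Hence $y<20$. Next
take $\chi=\one\{|k|>M\}$ on $E^c\times E^c$. Then $Y$ is an integer, so
$\de\ge y^2/\E Y^2\ge y/(y+9)$, and $y\le10\de$. Since $N\le3\bar N$, the lemma
follows.

\section*{Appendix B: Proof of Lemma~\ref{key}}
For $0\le t\le1$, let $V_t$ be defined like $V$, with intensity $t\mu$ both in the
process and in the compensators. Put
\[
 A(y)=\sum_ia(x_i,y)-t\int a(x,y)\,\mu(dx)\;,\qquad A'(y)=\sum_ia'(x_i,y)\;,
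\]
so that $\E\,[A,A'](y)\le v(y)$. Adding a point $y$ increases $V_t$ by
$(b+b'+A+A')(y)$. For fixed points, $\partial_tV_t=-\int(b+A)\,d\mu$. We
differentiate the Poisson series for $\varphi(t)=\E e^{\im V_t}$ term by term, and
find $\varphi'(t)=\E[e^{\im V_t}\Xi_t]$ with
\begin{align*}
 \Xi_t&=\int\psi(b+A,b'+A')\,d\mu
   =\Psi_1+\im\int\Phi A\,d\mu+\int\Phi\chi\,d\mu+\int\chi\,d\mu\;,\\
 \Phi&=e^{\im(b+b')}-1\;,\qquad\chi=\psi(A,A')\;.
\end{align*}
Here $\|\Phi\|^2\le4M$. The two middle terms satisfy
\[
 \E\Bigl|\int\Phi A\,d\mu\Bigr|\le\|a\|_\op\|\Phi\|\;,\qquad
 \E\Bigl|\int\Phi\chi\,d\mu\Bigr|\le2\|\Phi\|\,\|v\|_2\;.
\]

For the mean of the last term, put $\Psi(y)=\int\psi(a,a')(x,y)\,\mu(dx)$. It has
non-positive real part and modulus at most $2v(y)$, and
$\E\chi(y)=e^{t\Psi(y)}-1$. Therefore
\[
 \Bigl|\E\int\chi\,d\mu-2t\Psi_2\Bigr|\le2\|v\|_2^2\;.
\]

For its variance we use the Poincar\'e inequality for Poisson processes
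\cite[Ch.~18]{lp}. It states that $\mathrm{Var}\,F\le t\,\E\int|D_xF|^2\,\mu(dx)$
for square integrable $F$, where $D_xF$ is the change in $F$ when the point $x$
is added. For $F=\int\chi\,d\mu$,
\[
 D_xF=\im\int\bigl(e^{\im(A+A')(y)}-1\bigr)a(x,y)\,\mu(dy)
      +\int e^{\im(A+A')(y)}\psi(a,a')(x,y)\,\mu(dy)\;.
\]
The first integral is the operator $a$ applied to a function whose squared norm
has expectation at most $4\|v\|_1$. The second has modulus at most $2v(x)$. Hence
$\mathrm{Var}\,F\le8\|a\|_\op^2\|v\|_1+8\|v\|_2^2$.

Together these estimates give
\[
 \bigl|\varphi'(t)-(\Psi_1+2t\Psi_2)\varphi(t)\bigr|
 \le C(M)\bigl(\|a\|_\op+\|v\|_2\bigr)\;.
\]
We have $\varphi(0)=1$, and $\Psi_1$ and $\Psi_2$ have non-positive real parts.
Integration from $0$ to $1$ therefore proves the lemma.

\begin{thebibliography}{99}
\bibitem{nied} H.~Niederreiter, {\em Random Number Generation and Quasi-Monte
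Carlo Methods} (SIAM, 1992).
\bibitem{woz} H.~Wo\'zniakowski, Average case complexity of multivariate
integration, Bull. Amer. Math. Soc. 24 (1991) 185.
\bibitem{hk} A.~van Hameren and R.~Kleiss, Quantum field theory for
discrepancies, Nucl. Phys. B529 (1998) 737.
\bibitem{hkh} A.~van Hameren, R.~Kleiss and J.~Hoogland, Gaussian limits for
discrepancies. I: Asymptotic results, Comput. Phys. Commun. 107 (1997) 1.
\bibitem{thesis} A.~van Hameren, {\em Loaded Dice in Monte Carlo}, thesis,
hep-ph/0101094.
\bibitem{scal} A.~van Hameren and R.~Kleiss, Scaling limits for the Lego
discrepancy, hep-ph/9904343.
\bibitem{feller} W.~Feller, {\em An Introduction to Probability Theory and Its
Applications}, Vol.~II, 2nd ed. (Wiley, 1971).
\bibitem{hall} P.~Hall, Central limit theorem for integrated square error of
multivariate nonparametric density estimators, J. Multivariate Anal. 14 (1984) 1.
\bibitem{dejong} P.~de Jong, A central limit theorem for generalized quadratic
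forms, Probab. Theory Related Fields 75 (1987) 261.
\bibitem{jj} S.~R.~Jammalamadaka and S.~Janson, Limit theorems for a triangular
scheme of $U$-statistics with applications to inter-point distances, Ann. Probab.
14 (1986) 1347.
\bibitem{ddms} A.~Dabrowski, H.~Dehling, T.~Mikosch and O.~Sharipov, Poisson
limits for $U$-statistics, Stochastic Process. Appl. 99 (2002) 137.
\bibitem{hldg} K.~H.~Huang, X.~Liu, A.~Duncan and A.~Gandy, A high-dimensional
convergence theorem for $U$-statistics with applications to kernel-based testing,
Proc. Conference on Learning Theory (2023).
\bibitem{gz} E.~Gin\'e and J.~Zinn, A remark on convergence in distribution of
$U$-statistics, Ann. Probab. 22 (1994) 117.
\bibitem{kal90} O.~Kallenberg, Exchangeable random measures in the plane,
J. Theoret. Probab. 3 (1990) 81.
\bibitem{kal} O.~Kallenberg, {\em Probabilistic Symmetries and Invariance
Principles} (Springer, 2005).
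\bibitem{bccv} C.~Borgs, J.~Chayes, H.~Cohn and V.~Veitch, Sampling perspectives
on sparse exchangeable graphs, Ann. Probab. 47 (2019) 2754.
\bibitem{bmm} B.~B.~Bhattacharya, S.~Mukherjee and S.~Mukherjee, Asymptotic
distribution of Bernoulli quadratic forms, Ann. Appl. Probab. 31 (2021) 1548.
\bibitem{bdmm} B.~B.~Bhattacharya, S.~Das, S.~Mukherjee and S.~Mukherjee,
Fluctuations of quadratic chaos, Commun. Math. Phys. 405 (2024).
\bibitem{lp} G.~Last and M.~Penrose, {\em Lectures on the Poisson Process}
(Cambridge University Press, 2017).
\bibitem{ks} O.~Kallenberg and J.~Szulga, Multiple integration with respect to
Poisson and L\'evy processes, Probab. Theory Related Fields 83 (1989) 101.
\bibitem{bbm} G.~Ben Arous, L.~Bogachev and S.~Molchanov, Limit theorems for sums
of random exponentials, Probab. Theory Related Fields 132 (2005) 579.
\bibitem{cm} M.~Cranston and S.~Molchanov, Limit laws for sums of products of
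exponentials of iid random variables, Israel J. Math. 148 (2005) 115.
\end{thebibliography}

\end{document}
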